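\documentclass[reqno]{amsart}
\usepackage{times,amssymb,amsmath}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cX}{\mathcal X}\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}\newcommand{\cI}{\mathcal I}

\begin{document}

\title{Successive refinability at many levels is not a local property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that successive refinability of a discrete memoryless source cannot be verified on a bounded number of distortion levels at a time: one ternary source with five reproduction letters has minimal nonrefinable sets of levels of every size greater than one. Refinability of consecutive levels suffices for all sources and distortion measures on given finite alphabets if and only if there are at most two source letters or at most three reproduction letters. We also find the worst-case factor, over all finite alphabets, by which the rates must be increased when every $k\ge2$ levels are refinable. It is the root $\rho_k>1$ of $\rho\ln\rho-\rho+1=1/k$, and it becomes $\lceil t/k\rceil$ for $t\ge k$ levels with degraded side information.
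\end{abstract}

\maketitle

\section{Introduction: Refinement at many levels}

A hierarchical code describes a source in layers, each of which lowers the distortion. Call a set of distortion levels \emph{refinable} if one such code meets the rate-distortion function at all of them. Koshelev \cite{Koshelev80} and Equitz and Cover \cite{Equitz91} characterized refinable pairs by a Markov condition on optimal test channels, and Rimoldi \cite{Rimoldi94} described the achievable rates when this condition fails. Pairs that are not refinable occur already for ternary sources \cite{Equitz91,Koshelev94}. Under squared error the loss is at most half a bit \cite{Lastras01}. For decoders with degraded side information, the rate region was found by Steinberg and Merhav \cite{Steinberg04} for two levels and by Tian and Diggavi \cite{Tian07} in general.

Ye and Barg \cite{Ye14} constructed polar codes for the two-level problems. To pass to $t$ levels without side information, they state \cite[Remark 2]{Ye14} that a set of levels is refinable as soon as each consecutive pair is, and they apply their scheme one pair at a time. They work with binary reproduction alphabets and regard the extension to other alphabets as routine. However, the optimal test channel at a given level need not be unique (see e.g.\ \cite{Kostina}), and two adjacent pairs may require different channels at their common level.

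In this paper we determine how far this passage from few levels to many can be taken. For binary reproduction the criterion of \cite{Ye14} is correct. It remains correct with three reproduction letters, and for binary sources, and it fails for every other pair of alphabet sizes (Theorem \ref{thm:consec}). One might hope to repair it by testing all pairs, or all sets of $k$ levels. Our main example rules this out for all $k$ at once, using a single ternary source and a $3\times5$ integer distortion matrix (Theorem \ref{thm:main}). On larger alphabets, the refinable subsets of $t$ levels can form any family that is closed under taking subsets and contains the singletons (Theorem \ref{thm:any}).

We then ask how much rate can be lost if every $k\ge2$ levels are refinable. Over all finite alphabets and any number of levels, the worst factor is exactly the root $\rho_k>1$ of
\begin{equation}\label{eq:rho}
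\rho\ln\rho-\rho+1=1/k
\end{equation}
(Theorem \ref{thm:rho}). In particular, a source that is refinable at every pair of levels may need any factor below $\rho_2=2.155\ldots$ when it is coded in many layers. With degraded side information and $t\ge k$ levels the worst factor is $\lceil t/k\rceil$ (Theorem \ref{thm:wz}). The lower bounds apply to all codes, polar or not. They do not affect the two-level results of \cite{Ye14}.

The descriptions of the rate region in \cite{Tian07,Kostina} involve all the levels of the code jointly, and we know of no earlier comparison between refinability of a set of levels and of its subsets beyond the remark in \cite{Ye14}. Two ingredients are borrowed. The case of binary sources is in substance a result on information acquisition due to Yoder \cite{Yoder22} and Whitmeyer \cite[Prop.~3.6]{Whitmeyer}. The proof of Theorem \ref{thm:rho} adapts the analysis of online bidding by Chrobak, Kenyon, Noga and Young \cite{Chrobak08}, whose constant $e$ solves \eqref{eq:rho} for $k=1$. The randomly shifted geometric thresholds, the weights in the lower bound, and the use of disjoint solutions for different levels come from that analysis.

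Sect.~\ref{sect:prelim} collects the facts on test channels that we need. Sect.~\ref{sect:small} treats small alphabets, and Sections \ref{sect:loss} and \ref{sect:WZ} bound the rate loss without and with side information.

\section{Preliminaries on test channels}\label{sect:prelim}

Write $[t]=\{1,\dots,t\}$ and $T^i=(T_1,\dots,T_i)$. Let $X\sim P$ be a memoryless source on a finite alphabet $\cX$ with $P>0$, let $\cT$ be a finite reproduction alphabet, and let $d:\cX\times\cT\to\mathbb R$ be a distortion measure. Negative values are harmless, since a constant can be added to $d$. A \emph{level} is a number $D\ge D_{\min}=E\min_\tau d(X,\tau)$, and $R(D)$ is the rate-distortion function. A $\cT$-valued variable $T$ is \emph{optimal at $D$} if $Ed(X,T)\le D$ and $I(X;T)=R(D)$.

A hierarchical code for levels $D_1>\dots>D_t$ has encoders $\phi_i:\cX^n\to[M_i]$ and decoders $\psi_i:[M_1]\times\dots\times[M_i]\to\cT^n$. A vector $(R_1,\dots,R_t)$ is \emph{achievable} if for every $\epsilon>0$ and all large $n$ there is a code such that, for each $i$, $\frac1n\log(M_1\cdots M_i)\le R_i+\epsilon$ and decoder $i$ has expected distortion at most $D_i+\epsilon$ per letter. The achievable vectors form a closed convex set. The levels are \emph{refinable} if $(R(D_1),\dots,R(D_t))$ is achievable.

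\begin{theorem}\label{thm:region}{\rm \cite{Koshelev80,Rimoldi94}, \cite[Thm.~1]{Tian07}}
The vector $(R_1,\dots,R_t)$ is achievable if and only if there are $\cT$-valued variables $T_1,\dots,T_t$, jointly distributed with $X$, such that
$$I(X;T^i)\le R_i,\qquad Ed(X,T_i)\le D_i,\qquad i\in[t].$$
In this case decoder $i$ needs only the letters that $T_i$ takes with positive probability.
\end{theorem}

Write $T\preceq T'$ if the pairs $(X,T)$ and $(X,T')$ can be coupled so that $X\to T'\to T$ is a Markov chain. This relation is transitive. By Theorem \ref{thm:region}, the levels are refinable if and only if there are variables $T_i$, optimal at $D_i$, with
\begin{equation}\label{eq:chain}
T_1\preceq T_2\preceq\dots\preceq T_t .
\end{equation}
Subsets of refinable sets are refinable, and levels with $R(D)=0$ can be added or removed at will. By compactness and continuity of $R$, a limit of refinable $t$-tuples is refinable.

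Let $T$ have distribution $q$ and posteriors $p_\tau=P_{X|T=\tau}$, and let $q',p'_{\tau'}$ be the same data for $T'$. Then $T\preceq T'$ if and only if there is a stochastic matrix $W$ such that
\begin{equation}\label{eq:split}
p_\tau=\sum_{\tau'}W(\tau'|\tau)\,p'_{\tau'}\quad\text{whenever }q(\tau)>0,\qquad q'=qW .
\end{equation}
Thus writing each posterior of $T$ as a convex combination of given distributions defines a variable $T'\succeq T$. We call this \emph{splitting}. The relation $\preceq$ depends only on the \emph{posterior laws}, i.e., the distributions of the random vectors $p_T$ and $p'_{T'}$.

We will use the following standard optimality condition \cite{Csiszar74}. Let $\lambda>0$ and $\alpha:\cX\to(0,\infty)$ be such that each of the vectors
$$p_\tau(x)=\alpha(x)e^{-\lambda d(x,\tau)},\qquad \tau\in\cT,$$
has total mass at most one. Call $\tau$ \emph{active} if the mass is one. Call $T$ a \emph{mixture} if it takes only active values and has the posteriors $p_\tau$. So a mixture is given by a distribution $q$ on the active letters with $\sum_\tau q(\tau)p_\tau=P$.

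\begin{lemma}\label{lem:opt}
If some mixture has expected distortion $D$, then the variables optimal at $D$ are exactly the mixtures with expected distortion $D$.
\end{lemma}
\begin{proof}
For every $T$ we have, in nats,
$$I(X;T)+\lambda Ed(X,T)-E\ln\frac{\alpha(X)}{P(X)}=\sum_\tau P_T(\tau)\sum_xP_{X|T}(x|\tau)\ln\frac{P_{X|T}(x|\tau)}{p_\tau(x)} .$$
The right-hand side is nonnegative, and it vanishes exactly for mixtures.
\end{proof}

\section{Successive refinement with small alphabets}\label{sect:small}

\subsection{A source with no local criterion}
Let $\cX=\{1,2,3\}$, $\cT=\{0,1,2,3,4\}$, and
\begin{equation}\label{eq:example}
P=\frac{(100,\,90,\,81)}{271},\qquad
\big(d(x,\tau)\big)=\begin{pmatrix}0&0&1&2&-1\\1&2&0&1&6\\2&1&2&0&0\end{pmatrix}.
\end{equation}
The idea is as follows. At rate zero all the probability is on letter $0$. As the distortion decreases, this probability can be moved to letters $1,2,3$, and the finest levels require that enough of it has been moved. We will see that two short steps move strictly less than one long step, so that an added level can block a set that was refinable.

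Put $Z(y)=1+y+y^2$, $\lambda=-\ln y$ and $\alpha\equiv1/Z(y)$. The vectors $p_\tau=p^y_\tau$ are
\begin{gather*}
p_0^y=\frac{(1,y,y^2)}{Z(y)},\quad p_1^y=\frac{(1,y^2,y)}{Z(y)},\quad p_2^y=\frac{(y,1,y^2)}{Z(y)},\\
p_3^y=\frac{(y^2,y,1)}{Z(y)},\quad p_4^y=\frac{(y^{-1},y^6,1)}{Z(y)}.
\end{gather*}
The first four have mass one. The last has mass $1+g(y)/Z(y)$, where
$$g(y)=y^{-1}(1-y^2)(1-y^3-y^5).$$
Let $y_*$ be the positive root of $y^3+y^5=1$ and let $y_0=0.9$. Then $y_0^2<y_*<y_0$ and $P=p_0^{y_0}$. For $y\in[y_*,y_0]$ Lemma \ref{lem:opt} applies, and letter $4$ is active only at $y=y_*$.

Under its own posterior, each of the letters $0,\dots,3$ has expected distortion
$$D(y)=yZ'(y)/Z(y),$$
which increases strictly with $y$. At $y_*$, letter $4$ has expected distortion $D(y_*)-\sigma$, where $\sigma=-y_*g'(y_*)/Z(y_*)>0$. Hence a mixture at $y$ has distortion $D(y)-\sigma q(4)$. The constant $T\equiv0$ is a mixture at $y_0$, so $R(D(y_0))=0$.

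For $y_*\le z\le y\le y_0$ define
$$\kappa(y,z)=\frac{Z(z)}{Z(y)}\cdot\frac{z-y^2}{z-z^2}>0 .$$

\begin{lemma}\label{lem:step}
Let $y_*\le z\le y\le y_0$, and let $T$ be a mixture at $y$ with $q(4)=0$. Every mixture $T'\succeq T$ at $z$ satisfies $q'(0)\ge\kappa(y,z)q(0)$. Equality holds for some such $T'$ with $q'(4)=0$.
\end{lemma}
\begin{proof}
The linear form $\Phi(p)=zp(1)-p(3)$ vanishes at $p_1^z,p_2^z,p_4^z$, is negative at $p^z_3$, and is positive at $p_0^z$. Moreover, $\Phi(p_0^y)=\kappa(y,z)\Phi(p_0^z)$. If $q(0)>0$, applying $\Phi$ to \eqref{eq:split} gives $W(0|0)\ge\kappa(y,z)$. This proves the first claim.

The triangle with vertices $p_1^z,p_2^z,p_3^z$ consists of the probability vectors that satisfy
$$p(3)\ge zp(1),\qquad p(1)\ge zp(2),\qquad p(2)\ge zp(3).$$
Since $z\le y$, it contains $p_1^y,p_2^y,p_3^y$. So these three posteriors can be split without using letter $0$. Next write $p_0^y=\beta_0p_0^z+\beta_1p_1^z+\beta_2p_2^z$ with $\beta_0+\beta_1+\beta_2=1$. Applying $\Phi$ gives $\beta_0=\kappa(y,z)$. The first and third coordinates give
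$$\frac1{Z(y)}=\frac{1-\beta_2(1-z)}{Z(z)},\qquad \frac{y^2}{Z(y)}=\frac{z^2+\beta_1(z-z^2)}{Z(z)} .$$
Both $Z(y)$ and $y^2/Z(y)$ are increasing, so $\beta_1,\beta_2\ge0$. These splittings define the required $T'$.
\end{proof}

Now consider mixtures at $y_*$, and write $p^*_\tau=p_\tau^{y_*}$. The form $\Psi(p)=p(1)-y_*p(2)$ vanishes at $p_2^*,p_3^*$ and is positive at $p_0^*,p_1^*,p_4^*$. Applying it to $P=\sum_\tau q(\tau)p^*_\tau$, we obtain
\begin{equation}\label{eq:Theta}
q(4)\le\Theta(q(0)),\qquad\text{where }\ \Theta(m)=\frac{\Psi(P)-m\Psi(p_0^*)}{\Psi(p_4^*)},
\end{equation}
with equality if and only if $q(1)=0$. The function $\Theta$ is strictly decreasing.

\begin{lemma}\label{lem:path}
Let $y_0\ge y_1\ge\dots\ge y_j=y_*$ and $m=\prod_{i=1}^j\kappa(y_{i-1},y_i)$. Then $\Theta(m)\ge0$, and for every $\theta\in[0,\Theta(m)]$ there is a mixture at $y_*$ with $q(4)=\theta$. The levels $D(y_1),\dots,D(y_j)$, together with any finitely many levels in $[D(y_*)-\sigma\Theta(m),D(y_*)]$, are refinable.
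\end{lemma}
\begin{proof}
Starting from $T\equiv0$, Lemma \ref{lem:step} gives a chain of mixtures at $y_1,\dots,y_j$. The last of them has $q(0)=m$ and $q(4)=0$.

The points $p_4^*,p_1^*,p_2^*$ lie on the line $p(3)=y_*p(1)$, and their second coordinates increase in this order. So $p_1^*$ is a convex combination of the other two. Split a growing share of the probability of letter $1$ into letters $2$ and $4$. This gives a $\preceq$-increasing family of mixtures with $q(0)=m$, along which $q(4)$ grows continuously from $0$. The family ends when $q(1)=0$, and then $q(4)=\Theta(m)$ by \eqref{eq:Theta}. The claim follows from Lemma \ref{lem:opt} and \eqref{eq:chain}.
\end{proof}

\begin{theorem}\label{thm:main}
Consider the source and the distortion measure \eqref{eq:example}. For every $k\ge1$ there is a level $\Delta_k$ such that all sets of at most $k$ levels in $[\Delta_k,\infty)$ are refinable, while some set of $k+1$ levels in this range is not.
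\end{theorem}
\begin{proof}
Let $m_k$ be the maximum of $\prod_{i=1}^k\kappa(y_{i-1},y_i)$ over $y_0\ge y_1\ge\dots\ge y_k=y_*$. For $y_0\ge y>z>w\ge y_*$ a direct calculation gives
\begin{equation}\label{eq:strict}
\kappa(y,z)\kappa(z,w)-\kappa(y,w)=\frac{Z(w)}{Z(y)}\cdot\frac{(y^2-z^2)(z-w)}{(z-z^2)(w-w^2)}>0 .
\end{equation}
Inserting a new point into a maximizing sequence therefore shows that $m_{k+1}>m_k$. Put
$$\Delta_k=D(y_*)-\sigma\Theta(m_k).$$

Take at most $k$ levels in $[\Delta_k,\infty)$ and discard those above $D(y_0)$. If none of them is below $D(y_*)$, they are refinable by Lemma \ref{lem:path}. Otherwise at most $k-1$ of them have the form $D(y)$ with $y\in[y_*,y_0]$. The corresponding product $m$ is at most $m_k$, so $\Theta(m)\ge\Theta(m_k)$, and Lemma \ref{lem:path} applies again.

Now let $y_1,\dots,y_k,y_{k+1}=y_*$ attain $m_{k+1}$, and suppose that the levels
$$D(y_1),\dots,D(y_k),\Delta_k$$
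are refinable. By Lemmas \ref{lem:opt} and \ref{lem:path}, the variables in \eqref{eq:chain} are mixtures at $y_1,\dots,y_{k+1}$. The first $k$ of them have $q(4)=0$, and the last one has $q(4)=\Theta(m_k)$. Prepend $T\equiv0$ to the chain and apply Lemma \ref{lem:step} at each step. We find that the last mixture has $q(0)\ge m_{k+1}$. Then \eqref{eq:Theta} gives $\Theta(m_k)\le\Theta(m_{k+1})$, a contradiction. So these levels are not refinable, and by the previous paragraph they are distinct.
\end{proof}

\subsection{Refinement of consecutive levels}
We now find all alphabets on which the criterion of \cite{Ye14} is valid. The counterexample uses two crossing pairs of posteriors, as in \cite[Prop.~3.7]{Whitmeyer}. Here both pairs have to be optimal at one level, and each has to extend to a different neighboring level.

\begin{theorem}\label{thm:consec}
Let $\cX$ and $\cT$ be finite alphabets. The following are equivalent:\\
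1) for all $P$, $d$ and $D_1>\dots>D_t$, if every pair $\{D_i,D_{i+1}\}$ is refinable, then so is $\{D_1,\dots,D_t\}$;\\
2) $|\cX|\le2$ or $|\cT|\le3$.
\end{theorem}
\begin{proof}
\emph{The case $|\cT|\le3$.} It suffices to show that all variables optimal at a given level have the same posterior law, because the relations for consecutive pairs then combine into \eqref{eq:chain}.

Let $T,T'$ be optimal at $D$. The average of the two joint distributions has distortion at most $D$. By strict concavity of entropy, its mutual information is below $R(D)$ unless $p_\tau=p'_\tau$ for every letter used by both variables. Hence the posterior laws $\mu,\mu'$ are supported on a common set of at most three points. They have the same mean and the same mean entropy. If $\mu\ne\mu'$, then the positive and negative parts of $\mu-\mu'$ have disjoint supports, equal masses and equal barycenters. One of them is a single atom. By strict concavity their mean entropies differ, a contradiction.

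\smallskip
\emph{The case $|\cX|=2$} (cf.\ \cite{Yoder22,Whitmeyer}). We show that all finite sets of levels are refinable. It is enough to consider levels with $D>D_{\min}$ and $R(D)>0$. Identify posteriors with points $s\in[0,1]$. Let $h(s)$ be the entropy and $V(s)$ the least expected distortion of a letter under $s$. Both functions are concave. If $-\lambda$ is a slope of $R$ at $D$, then the optimal posterior laws at $D$ are the laws $\mu$ with mean $P$ that minimize $\int(V-h/\lambda)\,d\mu$ and have $\int V d\mu=D$.

Subtract from $V-h/\lambda$ a supporting line of its convex envelope at $P$, and call the result $G_\lambda\ge0$. The minimizers are the laws with mean $P$ on the set $C_\lambda=\{G_\lambda=0\}$. This set is finite, since $G_\lambda$ is a minimum of finitely many strictly convex functions.

By Blackwell's theorem \cite{Blackwell53}, $\mu\preceq\nu$ if and only if $\int\varphi\,d\mu\le\int\varphi\,d\nu$ for all convex $\varphi$. Subtracting a chord from $\varphi$, we see that this holds if the means agree, $\mu$ is supported on an interval $[u,v]$, and $\nu$ has no mass in $(u,v)$.

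For $\lambda<\lambda'$ the function $G_{\lambda'}-G_\lambda$ is strictly concave and is nonnegative on $C_\lambda$. So $C_{\lambda'}$ has no points strictly between the extreme points of $C_\lambda$, and every minimizer for $\lambda$ precedes every minimizer for $\lambda'$. For a fixed $\lambda$ there is a least minimizer $\mu^-$, supported on the points of $C_\lambda$ nearest to $P$ on either side. There is also a greatest one $\mu^+$, supported on the extreme points. The laws $(1-\theta)\mu^-+\theta\mu^+$ form a chain and attain every value of $\int Vd\mu$ that a minimizer attains. This gives \eqref{eq:chain}.

\smallskip
\emph{The case $|\cX|\ge3$, $|\cT|\ge4$.} Duplicating letters does not change the problem, so let $|\cX|=3$ and $|\cT|=4$. Put
$$J(u)=\tfrac12[(1+u)\ln(1+u)+(1-u)\ln(1-u)]=u^2/2+u^4/12+O(u^6).$$
Let $a>0$ be small and define $b>0$ by $J(b)=2J(a)$, so that $b^2=2a^2-a^4/3+O(a^6)$. Let $P=(\frac12,\frac14,\frac14)$ and $d(x,\tau)=-\ln f_\tau(x)$, where
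\begin{align*}
f_1&=(1+a,\,1-a,\,1-a),& f_3&=(1,\,1+b,\,1-b),\\
f_2&=(1-a,\,1+a,\,1+a),& f_4&=(1,\,1-b,\,1+b).
\end{align*}
Take $\alpha=P/c(\lambda)$ with $c(\lambda)=\frac12[(1+a)^\lambda+(1-a)^\lambda]$. Then $p_1,p_2$ have mass one, and $p_3,p_4$ have mass $1+F(\lambda)/(4c(\lambda))$, where
$$F(\lambda)=2+(1+b)^\lambda+(1-b)^\lambda-2(1+a)^\lambda-2(1-a)^\lambda .$$
We have $F(0)=F(1)=F'(1)=0$ and
$$F(2)=-\tfrac23a^4+O(a^6)<0,\qquad F(5)=\tfrac{40}3a^4+O(a^6)>0 .$$
A combination of five exponentials has at most four real zeros, counted with multiplicity. So $F$ has exactly one more zero $\Lambda\in(2,5)$. Moreover, $F'(\Lambda)>0$ and $F<0$ on $(0,1)$. Lemma \ref{lem:opt} thus applies at $\lambda=\frac12,1,\Lambda$, and a mixture at $\lambda$ has distortion
\begin{equation}\label{eq:dist34}
-\frac{c'(\lambda)}{c(\lambda)}-\big(q(3)+q(4)\big)\frac{F'(\lambda)}{4c(\lambda)} .
\end{equation}
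In the coordinates $(\xi,\zeta)=(2p(1),\,2p(2)-2p(3))$ we have $P=(1,0)$ and, for active letters,
$$p_{1,2}=\Big(\frac{(1\pm a)^\lambda}{c(\lambda)},\,0\Big),\qquad p_{3,4}=\Big(\frac1{c(\lambda)},\,\pm\frac{(1+b)^\lambda-(1-b)^\lambda}{2c(\lambda)}\Big).$$

At $\lambda=\frac12$ the only mixture $T_1$ is uniform on $\{1,2\}$. Its posteriors have $\zeta=0$ and $\xi=1\pm a/2+O(a^2)$. Let $D_1$ be its distortion.

At $\lambda=1$ all mixtures have the same distortion $D_2<D_1$, by \eqref{eq:dist34} and strict convexity of $\ln c$. They include $T_2$ with posteriors $(1\pm a,0)$ and $T_2'$ with posteriors $(1,\pm b)$. Since $T_1\preceq T_2$, the pair $\{D_1,D_2\}$ is refinable.

At $\lambda=\Lambda$ we have $1<c(\Lambda)=1+O(a^2)$ and $(1+b)^\Lambda-(1-b)^\Lambda\ge4b$. Hence the triangle $p_1p_3p_4$ contains all the points $(1,\zeta)$ with $|\zeta|\le2b(1-w)/c(\Lambda)$, where
$$w=\frac{c(\Lambda)-1}{(1+a)^\Lambda-1}=O(a).$$
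For small $a$ it contains $(1,\pm b)$. So $T_2'$ can be split into a mixture $T_3$ at $\Lambda$ with $q(2)=0$. Its distortion $D_3$ is less than $D_2$, and $\{D_2,D_3\}$ is refinable.

Since $F'(\Lambda)\ne0$, the distortion of a mixture at $\Lambda$ determines $q(3)+q(4)$, and the equation $\sum q(\tau)p_\tau=P$ then determines $q$. So $T_3$ is the only optimal variable at $D_3$. All its posteriors have $\xi\ge1-O(a^2)$, whereas $T_1$ has a posterior with $\xi=1-a/2+O(a^2)$. By \eqref{eq:split}, $T_1\not\preceq T_3$. Thus even the pair $\{D_1,D_3\}$ is not refinable.
\end{proof}

{\em Remark 1:} The first part of the proof shows that the criterion of \cite{Ye14} is valid on any alphabets if the optimal posterior law is unique at each level. All the examples in this paper rely on its nonuniqueness.

\smallskip
{\em Remark 2:} One case is left open. For $|\cX|\ge3$, consecutive pairs suffice if $|\cT|\le3$, and no bounded number of levels suffices if $|\cT|\ge5$. For $|\cT|=4$ consecutive pairs do not suffice, but we do not know whether some bounded number of levels does.

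\section{Rate loss of locally refinable sources}\label{sect:loss}

From now on rates are measured in bits, and $h$ is the binary entropy function.

\subsection{Sources with prescribed refinable sets}
Let $\cK$ be a family of subsets of $[t]$ that contains the singletons and is closed under taking subsets. Let $r_1<\dots<r_t$ be positive integers, and let $0<\eta<1/(1+r_t)$.

The source $A$ consists of independent uniform strings $A_S\in\{0,1\}^{r_t}$, one for each nonempty $S\in\cK$. Let $N$ be the total number of bits. A reproduction letter is a triple $(S,j,a)$ with $j\in S\in\cK$ and $a\in\{0,1\}^{r_j}$. We say that it has \emph{type} $j$ and \emph{reports} the first $r_j$ bits $A_S^{r_j}$ of $A_S$, and that it is \emph{correct} if $a=A_S^{r_j}$. With $d_H$ the Hamming distance, put
\begin{equation}\label{eq:d}
d\big(A,(S,j,a)\big)=\eta^j+d_H\big(A_S^{r_j},a\big).
\end{equation}

A letter $\tau$ of type $j$ satisfies
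$$Ee^{-\lambda d(A,\tau)}=e^{-\lambda(\eta^j+r_j\omega(\lambda))},\qquad \omega(\lambda)=\frac1\lambda\ln\frac2{1+e^{-\lambda}} .$$
The function $\lambda\omega(\lambda)$ is strictly concave, tends to $0$ at the origin, and has derivative $\delta(\lambda)=1/(1+e^\lambda)$. Hence $\omega$ decreases from $1/2$ to $0$, and $\delta<\omega$.

Use Lemma \ref{lem:opt} with the largest admissible constant $\alpha$. The active letters are those whose type minimizes $\eta^j+r_j\omega(\lambda)$. Under the posterior of such a letter, the reported bits are wrong independently with probability $\delta(\lambda)$, and the other bits are uniform.

Define $\lambda_i$ by $\omega(\lambda_i)=\eta^i$. Type $i$ is active at $\lambda_i$. Indeed, $\eta^j\ge(1+r_i)\eta^i$ for $j<i$, and $r_j\eta^i\ge(1+r_i)\eta^i$ for $j>i$. Passing $A_S^{r_i}$ through a binary symmetric channel with crossover probability $\delta(\lambda_i)$ therefore gives an optimal variable at the level
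\begin{equation}\label{eq:levels}
D_i=\eta^i+r_i\delta(\lambda_i)\le(1+r_t)\eta^i,\qquad\text{and}\quad R(D_i)=r_i\big(1-h(\delta(\lambda_i))\big)\le r_i .
\end{equation}
Note that $D_1>\dots>D_t$.

\begin{lemma}\label{lem:direct}
For every $S\in\cK$ the set $\{D_i:i\in S\}$ is refinable. If $\cK$ contains all sets of size at most $k$, then any $k$ levels in $[D_{\min},\infty)$ are refinable.
\end{lemma}
\begin{proof}
Pass $A_S$ through a cascade of binary symmetric channels, so as to obtain copies with crossover probabilities $\delta(\lambda_i)$, $i\in S$. Let $T_i$ be the letter $(S,i,a)$ in which $a$ is the first $r_i$ bits of the corresponding copy. These variables satisfy \eqref{eq:chain}.

For the second claim, let $j^-(\lambda)$ and $j^+(\lambda)$ be the least and the greatest active type. Since $\omega$ decreases and $r_j$ increases, $j^+(\lambda)\le j^-(\lambda')$ for $\lambda<\lambda'$. For $\theta\in[0,1]$ consider mixtures at $\lambda$ that use type $j^+(\lambda)$ with probability $\theta$ and type $j^-(\lambda)$ otherwise. As $(\lambda,\theta)$ increases in the lexicographic order, their distortion decreases without jumps from $\eta+r_1/2$, where the rate is zero, to $D_{\min}=\eta^t$.

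It suffices to treat $k$ levels strictly between these limits. Let their parameters be $(\lambda^{(l)},\theta^{(l)})$, $l\in[k]$, in increasing order. Draw $U$ uniformly from $[0,1]$, independently of $A$. Put $J_l=j^+(\lambda^{(l)})$ if $U<\theta^{(l)}$, and $J_l=j^-(\lambda^{(l)})$ otherwise. Then $J_1\le\dots\le J_k$, and $S=\{J_1,\dots,J_k\}\in\cK$. Apply the cascade to $A_S$ with crossover probabilities $\delta(\lambda^{(l)})$, and let $T_l$ be the letter of type $J_l$ read from the $l$th copy. Given $(U,T^l)$, the posterior of $A$ is the vector $p_{T_l}$ at $\lambda^{(l)}$. Hence $T_l$ is optimal and $I(A;T^l)=I(A;T_l)$.
\end{proof}

For the converse, define a \emph{schedule} on $\cI\subseteq[t]$ as a family of pairs $(S_i,j_i)$, $i\in\cI$, with $j_i\in S_i\in\cK$ and $j_i\ge i$. Let $n_i$ be the number of distinct source bits in the strings $A_{S_l}^{r_{j_l}}$, $l\in\cI$, $l\le i$.

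\begin{lemma}\label{lem:converse}
Let $\beta=t(1+r_t)\eta\le1/2$. If $(R_i)_{i\in\cI}$ is achievable at the levels $(D_i)_{i\in\cI}$, then there is a random schedule on $\cI$ such that
$$R_i\ge En_i-h(\beta)-N\beta,\qquad i\in\cI .$$
\end{lemma}
\begin{proof}
Take $T_i$, $i\in\cI$, from Theorem \ref{thm:region}. Let $B$ be the indicator of the event that some $T_i$ is incorrect or has type less than $i$. Such a $T_i$ has distortion at least $\eta^{i-1}$, so $\Pr(B=1)\le\beta$ by \eqref{eq:levels} and Markov's inequality. On the event $B=0$ the letters define a schedule, and those with indices up to $i$ determine $n_i$ bits of $A$. Therefore
\begin{equation}\label{eq:fano}
H\big(A\,|\,(T_l)_{l\le i}\big)\le h(\beta)+N\beta+E[N-n_i\,|\,B=0].
\end{equation}
Since $H(A)=N$, the schedule conditioned on $B=0$ has the required property.
\end{proof}

\begin{theorem}\label{thm:any}
Let $\cK$ be any family of subsets of $[t]$ that contains the singletons and is closed under taking subsets. For the source \eqref{eq:d} with sufficiently small $\eta$, the set $\{D_i:i\in\cI\}$ is refinable if and only if $\cI\in\cK$.
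\end{theorem}
\begin{proof}
One direction is Lemma \ref{lem:direct}. For the other, note that every schedule has $n_i\ge r_{j_i}\ge r_i$. Equality for all $i\in\cI$ requires that $j_i=i$ and that all the sets $S_i$ coincide, and then $\cI\in\cK$. So if $\cI\notin\cK$, every schedule has $\sum_i n_i\ge1+\sum_i r_i$. By Lemma \ref{lem:converse} and \eqref{eq:levels}, for small $\eta$ every achievable vector has $\sum_iR_i>\sum_iR(D_i)$.
\end{proof}

\subsection{The worst-case penalty}
Define the \emph{penalty} of levels $D_1>\dots>D_t$ with positive rates as the least $\rho$ for which $(\rho R(D_1),\dots,\rho R(D_t))$ is achievable. The left-hand side of \eqref{eq:rho} increases from $0$ on $[1,\infty)$, so $\rho_k$ is well defined. We have $\rho_2=2.155\ldots$, $\rho_3=1.921\ldots$, and $\rho_k=1+\sqrt{2/k}+O(1/k)$.

\begin{theorem}\label{thm:rho}
Let $k\ge2$. If all subsets of size at most $k$ of $\{D_1,\dots,D_t\}$ are refinable, then the penalty is at most $\rho_k$. Conversely, for every $\rho<\rho_k$ there are a source and a distortion measure on finite alphabets such that any $k$ levels are refinable, while some finite set of levels has penalty greater than $\rho$.
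\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $\rho=\rho_k$, draw $U$ uniformly from $[0,k)$, and put $b_j=\rho^{j+U}$ for $j\in\mathbb Z$. If $b_j\ge R(D_1)$, let $i(j)$ be the largest $i$ with $R(D_i)\le b_j$. Divide the integers into blocks $\{mk-k+1,\dots,mk\}$. The levels $D_{i(j)}$ that come from one block form a refinable set. Encode the source afresh for each block with an optimal hierarchical code, and concatenate these codes in the order of increasing $m$.

Decoder $i$ finds the least $j$ with $b_j\ge R(D_i)$. It reads the stream up to the layer for $D_{i(j)}$ in the block of $j$, which suffices because $i(j)\ge i$. The rate that it reads is at most
$$b_j+\sum_{m:\ b_{mk}<R(D_i)}b_{mk}.$$
Since $\log_\rho(b_j/R(D_i))$ is uniform on $[0,1)$, the expectation of this sum is
$$R(D_i)\int_0^1\rho^u\,du+\frac1k\int_{-\infty}^{\log_\rho R(D_i)}\rho^u\,du=\frac{\rho-1+1/k}{\ln\rho}\,R(D_i)=\rho R(D_i).$$
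The expected rate vector is achievable by time sharing.

\smallskip
\emph{Lower bound.} Use the source \eqref{eq:d} with $r_i=i$, taking for $\cK$ the sets of size at most $k$. By Lemma \ref{lem:direct}, any $k$ levels are refinable. Put $w_i=\frac1i-\frac1{i+1}$ for $i<t$ and $w_t=\frac1t$. Then
$$\sum_iw_i=1,\qquad \sum_iw_iR(D_i)\le\sum_iw_i\,i\le1+\ln t .$$
Fix $\rho\in(1,\rho_k)$ and define
$$\gamma=\frac1k-(\rho\ln\rho-\rho+1)>0,\qquad C=\max_{s\ge1}\Big(\sum_{l=1}^s\frac1l-\gamma s\Big)<\infty .$$

Consider any schedule on $[t]$. Call $i$ a \emph{record} if $j_i$ exceeds all the earlier types. Let $v_1<\dots<v_s=t$ be the types at the records, and put $v_0=0$ and $u_l=v_l+1$. The $l$th record occurs at an index $i\le u_{l-1}$, because $i-1\le j_{i-1}\le v_{l-1}$ if $i>1$. Call a record \emph{fresh} if its set $S_i$ did not occur at an earlier record. Let $n_i'\le n_i$ count only the bits reported at records, with $n'_0=0$. Then
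\begin{align*}
\sum_{i=1}^tw_in_i&\overset{(a)}{\ge}\sum_{i=1}^t\frac{n_i'-n_{i-1}'}{i}
\overset{(b)}{\ge}\sum_{l=1}^s\frac{v_l-v_{l-1}}{u_{l-1}}+\sum_{l\text{ fresh}}\frac{v_{l-1}}{u_{l-1}}\\
&\overset{(c)}{\ge}\sum_{l=1}^s\Big(\frac{u_l}{u_{l-1}}-1+\frac1k-\frac1l\Big)
\overset{(d)}{\ge}\sum_{l=1}^s\Big(\frac{u_l}{u_{l-1}}+\rho\ln\rho-\rho\Big)-C\\
&\overset{(e)}{\ge}\rho\ln(t+1)-C .
\end{align*}
The reasons for these steps are the following.\\
(a) We use $n_i\ge n_i'$ and summation by parts.\\
(b) The $l$th record adds $v_l$ bits if it is fresh, and at least $v_l-v_{l-1}$ bits in any case.\\
(c) The types at records are distinct and $|S_i|\le k$, so at least $s/k$ records are fresh. Also $v_{l-1}/u_{l-1}\ge1-1/l$.\\
(d) This follows from the definitions of $\gamma$ and $C$.\\
(e) We have $x+\rho\ln\rho-\rho\ge\rho\ln x$ for all $x>0$, and the logarithms telescope.

Choose $\eta$ so small that $h(\beta)+N\beta\le1$. By Lemma \ref{lem:converse}, the penalty is at least
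$$\frac{\rho\ln t-C-1}{1+\ln t},$$
which tends to $\rho$ as $t\to\infty$. Since $\rho<\rho_k$ was arbitrary, the proof is complete.
\end{proof}

{\em Remark 3:} If one assumes only that every $k$ \emph{consecutive} levels are refinable, as in \cite{Ye14} for $k=2$, then the worst penalty is $e$ for every $k$. The upper bound is the argument above with blocks of size one, which needs no assumption at all.

For the lower bound, take $r_i=i$ and let $\cK$ consist of the subsets of $k$ consecutive indices. Keep only the fresh records of a schedule. Let their types be $v_1<\dots<v_s$, and put $v_0=0$ and $u_l=v_l+k$. All the types that precede the $l$th fresh record are less than $u_{l-1}$, so its index is at most $u_{l-1}$. Similarly $u_s>t$. For $1<\rho<e$ we have $x\ge\rho\ln x+\rho(1-\ln\rho)$, where the last term is positive. Hence
$$\sum_iw_in_i\ge\sum_{l=1}^s\frac{v_l}{u_{l-1}}\ge\sum_{l=1}^s\Big(\frac{u_l}{u_{l-1}}-\frac kl\Big)\ge\rho\ln\frac tk-C',$$
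with $C'$ depending only on $\rho$ and $k$. We conclude as before.

\section{Rate loss for the Wyner-Ziv problem}\label{sect:WZ}

Suppose now that decoder $i$ also observes memoryless side information $Y_i$, where $X\to Y_t\to\dots\to Y_1$ is a Markov chain on finite alphabets \cite{Steinberg04,Tian07}. Let $R_{X|Y_i}(D_i)>0$ be the Wyner-Ziv rates \cite{Wyner76}. A set of stages $\cI\subseteq[t]$ is \emph{refinable} if $(R_{X|Y_i}(D_i))_{i\in\cI}$ is achievable when only the decoders in $\cI$ are present. This is strict refinability in the terminology of \cite{Tian07}. The penalty is defined as before, with $R_{X|Y_i}(D_i)$ in place of $R(D_i)$.

The upper bound in Theorem \ref{thm:rho} used the fact that a description made for a later decoder also serves an earlier one. This fails when the later decoder has better side information, and the next construction exploits the failure.

Take the source \eqref{eq:d} with $r_i=r+i$, where $r$ is a positive integer and $\cK$ consists of the sets of size at most $k$. Let $K_1,\dots,K_t$ be independent uniform strings of $L$ bits, independent of $A$, and put
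$$X=(A,K_1,\dots,K_t),\qquad Y_i=(K_1,\dots,K_i).$$
A letter of type $j$ now also carries an estimate $\hat y\in\{0,1\}^{jL}$ of $Y_j$. Its distortion is
$$\eta^j+d_H\big(A_S^{r_j},a\big)+d_H(Y_j,\hat y),$$
and it is correct if both Hamming distances vanish. The levels $D_i$ and the rates $R(D_i)$ are those of \eqref{eq:levels}.

\begin{theorem}\label{thm:wz}
Let $2\le k\le t$. Among all $t$-stage problems on finite alphabets with degraded side information in which every $k$ stages are refinable, the supremum of the penalty is $\lceil t/k\rceil$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} If $l<i$, the code for the refinable pair $\{l,i\}$ serves decoder $l$ at rate at most $R_{X|Y_i}(D_i)$. So the Wyner-Ziv rates are nondecreasing in $i$. Partition $[t]$ into $\lceil t/k\rceil$ sets of size at most $k$, and run an optimal code for each set. Up to stage $i$, each of these codes uses rate at most $R_{X|Y_i}(D_i)$.

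\smallskip
\emph{Lower bound.} Consider the source constructed above. Its distortion dominates \eqref{eq:d}, and $A$ is independent of $Y_i$, so $R_{X|Y_i}(D_i)\ge R(D_i)$. On the other hand, for $S\in\cK$ the code for $A$ given by Lemma \ref{lem:direct} and Theorem \ref{thm:region} has decoder $i\in S$ output only letters of type $i$. This decoder can append $\hat y=Y_i$ without error. Hence $R_{X|Y_i}(D_i)=R(D_i)$, and every $k$ stages are refinable.

Let $(R_1,\dots,R_t)$ be achievable. We show that for small $\eta$ and large $L$,
\begin{equation}\label{eq:wzlower}
R_t\ge\lceil t/k\rceil r-1 .
\end{equation}
We may assume that $R_t\le tr_t$. Take a code of length $n$ with rate and distortion slack $\epsilon\le1$, and let $M$ be the collection of all its messages. Let $A$, $K_i$ and $T_i$ denote the source symbols and the output of decoder $i$ at a uniformly random coordinate. Boldface letters denote whole blocks. The output of decoder $i$ is a function of $(M,\mathbf Y_i)$. The block $\mathbf A$ is independent of $\mathbf Y_t$, the block $\mathbf K_{i+1}$ is independent of $\mathbf Y_i$, and both are memoryless. Therefore
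\begin{align}
R_t+\epsilon&\ge\tfrac1nI(\mathbf A;M,\mathbf Y_t)\ge I(A;T_1,\dots,T_t),\label{eq:wzA}\\
R_t+\epsilon&\ge\tfrac1nI(\mathbf K_{i+1};M,\mathbf Y_i)\ge I(K_{i+1};T_i),\qquad i<t.\label{eq:wzK}
\end{align}
A correct letter of type greater than $i$ reveals $K_{i+1}$. By \eqref{eq:wzK} and Fano's inequality, the probability that $T_i$ is such a letter is at most $(tr_t+2)/L$.

Let $B$ be the indicator of the event that some $T_i$ is incorrect or has type different from $i$. Using Markov's inequality as in Lemma \ref{lem:converse}, we obtain
$$\Pr(B=1)\le\beta':=t(1+r_t)\eta+t\epsilon\eta^{-t}+t(tr_t+2)/L .$$
If $B=0$, the set $S_i$ named by $T_i$ contains $i$. These sets cover $[t]$, so at least $\lceil t/k\rceil$ of them are distinct, and the letters determine at least $\lceil t/k\rceil r$ bits of $A$. For $\beta'\le1/2$, the argument of \eqref{eq:fano} and inequality \eqref{eq:wzA} give
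$$R_t+\epsilon\ge\lceil t/k\rceil r-h(\beta')-N\beta' .$$
The number $N$ of bits in $A$ depends on neither $\eta$ nor $L$. Letting $\epsilon\to0$, we obtain \eqref{eq:wzlower} for small $\eta$ and large $L$. Since $R_{X|Y_t}(D_t)\le r+t$, the penalty is at least $(\lceil t/k\rceil r-1)/(r+t)$. It remains to let $r\to\infty$.
\end{proof}

In particular, for every $t\ge3$ there are $t$-stage problems with degraded side information in which all proper subsets of the stages are refinable, while the penalty of the full set is arbitrarily close to $2$.

\end{document}
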